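# Diagonalization of Large Ultrametric Matrices: A Linear-Size Wavelet Transform for Every Phylogeny

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strictly ultrametric matrices are the covariance matrices of weighted rooted binary trees. The Haar-like wavelets of the tree usually sparsify such a matrix, but they diagonalize it only for special branch lengths, and the resulting diagonal can miss an eigenvalue by a factor of order $n$. We show that wavelets adapted to the branch lengths diagonalize every such matrix to any prescribed relative accuracy. For each strictly ultrametric $n\times n$ matrix $S$ and $0<\varepsilon\le1/2$, we construct a diagonal matrix $\Lambda$ and a product $\Psi$ of $O(n\log^7(2/\varepsilon))$ plane rotations such that $e^{-\varepsilon}\Lambda\preceq\Psi'S\Psi\preceq e^{\varepsilon}\Lambda$. This bound does not depend on the shape of the tree, its branch lengths, or the condition number of $S$. For $\varepsilon\ge n^{-2}$, some trees require $\frac n4\log_2(1/\varepsilon)-O(n)$ rotations, so only the power of the logarithm can be improved. For fixed $\varepsilon$, the construction takes $O(n\log n)$ operations in exact real arithmetic. It approximates all eigenvalues of $S$ in relative error, and yields a wavelet distance within a factor $e^{\varepsilon/2}$ of the DPCoA distance for all pairs of microbial environments.

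## 1. Introduction

Ultrametric matrices arise whenever correlation is inherited along a hierarchy. They are basic examples of inverse M-matrices [6], and in comparative biology they describe traits that diffuse along a phylogeny [9]. Reference phylogenies in microbiology have $10^5$ or more leaves. At this size one would like an orthonormal basis that can be stored in linear space and in which the matrix may be treated as diagonal.

**Definition 1.1.** A symmetric matrix $S$ with nonnegative entries is *strictly ultrametric* if $S(i,j)\ge\min\{S(i,k),S(k,j)\}$ for all $i,j,k$, and each diagonal entry is positive and larger than the other entries in its row.

Following Gorman and Lladser [11], an *ORB-tree* is a rooted tree whose root has one child and whose other internal nodes have two. Its edges have lengths $\ell(e)\ge0$, and those ending in a leaf have positive length. The strictly ultrametric matrices are exactly the covariance matrices
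$$S=\sum_e\ell(e)\,\delta_e\delta_e'$$
of ORB-trees, where $\delta_e$ is the indicator vector of the leaves below $e$ [17, 11].

Gorman and Lladser proposed to study $S$ in the Haar-like basis $\Phi$ of Gavish, Nadler and Coifman [10]. This basis has one wavelet per internal node and is a product of $n-1$ plane rotations. They proved that most entries of $\Phi'S\Phi$ vanish for most trees (see also [21]), and that $\Phi'S\Phi$ is diagonal exactly when the tree is *trace-balanced*, which imposes a linear equation on the lengths at every split.

They also made two observations on the Greengenes phylogeny. The diagonal of $\Phi'S\Phi$ tracks the leading eigenvalues of $S$. Moreover, discarding the off-diagonal entries gives a distance that nearly reproduces double principal coordinate analysis (DPCoA) [19] on a microbial dataset. They left open how to anticipate the spectral accuracy from the tree. That accuracy does not hold for all trees (Section 4.2). We therefore ask whether every tree has *some* basis, about as cheap as the Haar-like one, for which both observations are theorems.

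**Definition 1.2.** Write $A\approx_\varepsilon B$ when $e^{-\varepsilon}B\preceq A\preceq e^{\varepsilon}B$ in the Loewner order. An orthogonal matrix $\Psi$ *$\varepsilon$-diagonalizes* $S$ if $\Psi'S\Psi\approx_\varepsilon\Lambda$ for some diagonal $\Lambda$.

The error is relative in every direction, which is essential here. The largest eigenvalue of the Greengenes matrix is about $1.3\times10^5$, while the average one is below $2$ [11]. An error of order $\varepsilon\|S\|$ thus says nothing about most of the spectrum unless $\varepsilon$ is tiny.

**Theorem 1.3.** *Let $S$ be the covariance matrix of an ORB-tree with $n\ge2$ leaves, and let $0<\varepsilon\le1/2$. There are an orthogonal $\Psi$ and a positive diagonal $\Lambda$ such that $\Psi'S\Psi\approx_\varepsilon\Lambda$ and:*

1. *$\Psi$ is a product of $O(n\log^7(2/\varepsilon))$ plane rotations;*
2. *the rotations and $\Lambda$ can be computed from the tree in $O(n\log n+n\varepsilon^{-C})$ operations of exact real arithmetic;*
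3. *each leaf lies in the support of $O(\varepsilon^{-1}\log^5(n\kappa))$ columns of $\Psi$, where $\kappa$ is the ratio of the longest edge to the shortest edge ending in a leaf.*

*The exponent $C$ and all implied constants are absolute.*

Short products of rotations underlie treelets [15], multiresolution matrix factorization [13], and approximate graph Fourier transforms [14, 20]. These methods choose the rotations by greedy or iterative optimization, without a guarantee like Definition 1.2. Divide-and-conquer eigensolvers [5, 12] and their extensions to hierarchical matrices [22, 18] give eigenvector matrices of nearly linear size, but with errors measured against the norm of the matrix. Bisection finds eigenvalues of tree-structured matrices to high relative accuracy [7], but gives no fast transform. We know of no earlier transform of linear size with relative accuracy for arbitrary branch lengths.

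Our construction uses several known tools: tree contraction [16], Gaussian elimination of ancestral values as in Felsenstein's contrasts [9], the secular equation and deflation [4], exponential sums [2], and QR factorization of quasiseparable matrices [8]. The difficulty is that the eigenvalues may occupy $n$ different scales, and a single rank-one update may then mix all the eigenvectors. Two new ideas deal with this. First, such an update can be resolved almost entirely by Haar-like wavelets of the *sorted spectrum*, at constant cost per vector. Second, a set of invariants survives all our approximations and confines the remaining work to a narrow range of scales.

### 1.1. Paper organization

Section 2 treats rank-one updates of diagonal matrices. Section 3 shows how to contract an edge of the tree while maintaining an approximate eigenbasis. Section 4 proves Theorem 1.3 and the lower bound. Section 5 draws consequences for phylogenetic covariance models and for Laplacians of trees.

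### 1.2. Paper notation and terminology

A prime denotes transposition, $\mathbf 1$ is the vector of ones, $\|\cdot\|$ is the Euclidean or operator norm, and $\|x\|_A^2:=x'Ax$. A *rotation* acts on two coordinates. We ignore the order and signs of basis vectors. Operation counts charge one unit for arithmetic, comparisons and elementary functions of real numbers. The accuracy parameter $\eta$ is always below a small absolute constant.

For a positive definite $M$, the pair $(M,z)$ is *$\rho$-regular* if $\|M^{-1}z\|\le\rho\,z'M^{-1}z$. We always take $\rho\ge1$. Adding a nonnegative multiple of $zz'$ to $M$ preserves this property, since it only rescales $M^{-1}z$.

To *round* a positive diagonal matrix with tolerance $\eta$, scan its entries in increasing order. Start a new group whenever an entry exceeds $e^\eta$ times the first entry of the current group, and replace each entry by the first in its group. Entries decrease by a factor at most $e^\eta$, and distinct rounded values differ by a factor above $e^\eta$.

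Given $q\le6$ vectors and a group of $p>q$ coordinates, a QR factorization with $O(p-q)$ rotations makes all the vectors vanish on $p-q$ of these coordinates. It leaves the rounded matrix unchanged, and leaves the first vector with at most one nonzero entry in the group. We call this *deflation*.

Finally, if $U=(u_i)$ satisfies $U'AU=\operatorname{diag}(\lambda_i)$, the triangle inequality gives
$$\sum_i\frac{\|\tilde u_i-u_i\|_A^2}{\lambda_i}\le\eta^2\quad\Longrightarrow\quad\tilde U'A\tilde U\approx_{O(\eta)}\operatorname{diag}(\lambda_i).\tag{1.1}$$

## 2. Rank-one Updates of Diagonal Matrices

In this section $D$ is a positive diagonal matrix with entries $d_i$. Nothing is assumed about its condition number.

### 2.1. Haar-like basis of a weighted caterpillar

Let $z=(z_0,\dots,z_p)'$ with $z_0>0$, and put $\mu_i:=\sum_{l\le i}z_l^2$. Define
$$\varphi_0:=\frac z{\|z\|},\qquad\varphi_i:=\frac{\mu_{i-1}e_i-z_i\sum_{l<i}z_le_l}{\sqrt{\mu_{i-1}\mu_i}}\quad(1\le i\le p).$$
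The matrix $\Phi$ with these columns is a product of $p$ rotations. For $z=\mathbf 1$ it is the Haar-like basis of a caterpillar. Let $\Phi_0:=(\varphi_1,\dots,\varphi_p)$.

**Lemma 2.1.** *Suppose that $d_1\le\dots\le d_p$ and $\sum_{i\ge1}z_i^2\max\{1,d_0/d_i\}\le\eta^2z_0^2$. Then $\Phi_0'D\Phi_0\approx_{O(\eta)}\operatorname{diag}(d_1,\dots,d_p)$. If also $d_0\ge d_p$, then $\Phi'D\Phi\approx_{O(\eta)}D$.*

*Proof.* For $i\ge1$,
$$\frac{\|\varphi_i-e_i\|_D^2}{d_i}=\Big(1-\sqrt{\tfrac{\mu_{i-1}}{\mu_i}}\Big)^2+\frac{z_i^2\sum_{l<i}d_lz_l^2}{d_i\mu_{i-1}\mu_i}\le\frac{2z_i^2}{z_0^2}\max\Big\{1,\frac{d_0}{d_i}\Big\}.$$
If $d_0\ge d_p$, then also $\|\varphi_0-e_0\|_D^2/d_0\le2(1-z_0/\|z\|)\le2\eta^2$. Both claims follow from (1.1). ∎

### 2.2. Arbitrary updates

**Lemma 2.2.** *Let $D$ have dimension $k$, and let $z\in\mathbb R^k$, $R>0$ and $0<\delta\le1/2$.*

(a) *There is $\tilde M=Q\Lambda Q'\approx_\delta M:=D+Rzz'$, with $\Lambda$ diagonal, such that $\|\tilde M^{-1}z\|\le4\|M^{-1}z\|$.*

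(b) *If $z\ne0$, there is $Q=(Q_0,\,z/\|z\|)$ such that $Q_0'DQ_0\approx_\delta\Lambda_0$, with $\Lambda_0$ diagonal.*

*In both cases $Q$ is a product of $O(k\log^2(k/\delta))$ rotations, and the computation takes $(k\log(2/\delta))^{O(1)}$ operations.*

*Proof.* We treat (b) as the case $1/R=0$, reading $M$ as the compression of $D$ to $z^\perp$. Round with tolerance $\delta/4$, deflate $z$, and set aside the coordinates where $z$ vanishes. In case (a) this increases $\|M^{-1}z\|$ by a factor at most $e^{\delta/4}$. We may now assume that $d_{i+1}\ge e^{\delta/4}d_i$ and $z_i\ne0$.

The eigenvalues $\lambda_j$ solve $\sum_iz_i^2/(\lambda-d_i)=1/R$ and satisfy $d_j<\lambda_j<d_{j+1}$. Here $d_{k+1}=\infty$, and $\lambda_k$ is absent in case (b). The eigenvectors have entries $v_j(i)=z_i/(\lambda_j-d_i)$, and $z'v_j=1/R$.

Put $\gamma:=c\delta/k^2$ with $c$ small. For $i\ge j+2$,
$$v_j(i)=-\frac{z_i}{d_i}\cdot\frac1{1-e^{-x}},\qquad x=\log\frac{d_i}{\lambda_j}\ge\frac\delta4 .$$
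On $[\delta/4,\infty)$, the function $1/(1-e^{-x})$ is approximated to relative error $O(\gamma)$ by a combination of $r=O(\log^2(k/\delta))$ exponentials $e^{-\alpha x}$ (see the Appendix). Each of these factors as $d_i^{-\alpha}\lambda_j^\alpha$. We thus obtain vectors $\tilde v_j$ whose entries have relative error $O(\gamma)$, and such that $\tilde v_j(i)=a_i'b_j$ for $i\ge j+2$, with $a_i,b_j\in\mathbb R^r$.

The terms of $z'v_j$ are positive for $i\le j$ and negative for $i>j$, and their sum is nonnegative. Multiplying the entries $i\le j$ of $\tilde v_j$ by a common factor $1+O(\gamma)$, we can therefore arrange that $z'\tilde v_j=1/R$ exactly.

Let $u_j:=v_j/\|v_j\|$ and $\tilde u_j:=\tilde v_j/\|v_j\|$. Their difference is orthogonal to $z$ and entrywise small, so
$$\|\tilde u_j-u_j\|=O(\gamma),\qquad\|\tilde u_j-u_j\|_M=\|\tilde u_j-u_j\|_D=O(\gamma)\sqrt{\lambda_j}.$$
Apply Gram–Schmidt in order of *increasing* $\lambda_j$. This gives $q_j=\sum_{i\le j}T_{ij}\tilde u_i$, where $T-I$ has Frobenius norm $O(k\gamma)$. Only vectors with $\lambda_i\le\lambda_j$ occur in $q_j$, so $\|q_j-u_j\|_M=O(k^{3/2}\gamma)\sqrt{\lambda_j}$. Now (1.1) gives the Loewner bounds. For the same reason,
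$$\frac{|z'q_j|}{\lambda_j}\le\sum_{i\le j}|T_{ij}|\,\frac{|z'u_i|}{\lambda_i},$$
which gives the norm bound in (a). In case (b) all the $q_j$ are orthogonal to $z$.

It remains to carry out Gram–Schmidt by rotations. The matrix $(\tilde v_j)$ equals $\mathcal A\mathcal B+\mathcal H$, where $\mathcal A$ has rows $a_i'$ and $\mathcal H$ is upper Hessenberg. Triangularize $\mathcal A$ by $r$ sweeps of rotations of adjacent rows, each sweep running from the bottom up. Each sweep increases the lower bandwidth of $\mathcal H$ by at most one. The whole matrix then has lower bandwidth at most $r+1$, and $k(r+1)$ further rotations make it triangular. The Appendix accounts for the operation count. ∎

### 2.3. Updates at constant cost per coordinate

The factor $\log^2k$ in Lemma 2.2 is too expensive for a linear bound. For regular pairs, it need only be paid on a few coordinates.

**Lemma 2.3.** *Let $(D,z)$ be $\rho$-regular of dimension $k\le m$, with $m\ge2$ and $0<\|z\|^2\le m$. Let $R>0$ satisfy $d_i\le2mR/\eta$ for all $i$. There are $K=(\eta^{-1}\log(m\rho))^{O(1)}$ and $\tilde M=Q\Lambda Q'\approx_{O(\eta)}D+Rzz'$, with $\Lambda$ diagonal, such that:*

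- *$(\tilde M,z)$ is $O(\rho\sqrt m)$-regular;*
- *$Q'z$ has at most $K$ nonzero entries;*
- *$Q$ is a product of $O(k+\min\{k,K\}\log^2(m/\eta))$ rotations.*

*If the $d_i$ are sorted, then $Q$ and the sorted entries of $\Lambda$ are computed in $O(k+K^{O(1)})$ operations.*

*Proof.* Put $G:=z'D^{-1}z$ and $\mu:=1/(4m\rho^2)$.

*Step 1: removing the smallest scales.* By regularity and Cauchy–Schwarz, the indices with $z_i^2<\mu$ contribute at most $\sqrt{\mu m}\,\rho G=G/2$ to $G$. Hence some index $h$ has $z_h^2\ge\mu$ and $z_h^2/d_h\ge G/(2m)$. In particular, $\mu/G\le d_h\le2m^2/G$.

Let $J:=\{i:d_i<\eta^2\mu/G\}$. Then
$$\sum_{i\in J}\frac{z_i^2}{d_i}\le\frac{\eta^2\mu}G\,\|D^{-1}z\|^2\le\frac{\eta^2G}{4m}\le\frac{\eta^2z_h^2}{2d_h}.$$
Apply Lemma 2.1 on $\{h\}\cup J$, with $h$ as the index $0$. At the cost of $|J|$ rotations and an error $O(\eta)$, we keep the same diagonal, make $z$ vanish on $J$, and increase $z_h^2$ by a factor at most $1+\eta^2$.

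Next round with tolerance $\eta$, deflate $z$, and set aside the coordinates where $z$ vanishes. The remaining pair is $O(\rho)$-regular and satisfies $d_{i+1}\ge e^\eta d_i$. The group that contained $h$ gives an index, again called $h$, with $z_h^2\ge\mu$ and $h=O(\eta^{-1}\log(m\rho/\eta))$.

*Step 2: most indices are good.* Put $\mu_s:=\sum_{i\le s}z_i^2$ and $G_s:=\sum_{i>s}z_i^2/d_i$. Greedily divide the indices $s\ge h$ into consecutive classes on which $\mu_s$ varies by a factor at most $1+\eta^2$. There are $N=O(\eta^{-2}\log(m/\mu))$ classes. Put $\beta:=(\eta/N)^2$, and call $s$ *good* if $s\ge h$ and
$$d_s\,(1/R+G_s)\le\beta\mu_s.\tag{2.1}$$

A bad index $s>h$ has either $d_s>\beta\mu R/2$ or $d_sG_s>\beta\mu_s/2$. The first alternative holds for at most $1+\eta^{-1}\log(4m/(\eta\beta\mu))$ indices. To count the second, consider the nondecreasing function $F(t):=\sum_iz_i^2\min\{1,t/d_i\}$. For such an $s$ we have $F(d_s)=\mu_s+d_sG_s\le3d_sG_s/\beta$, whence
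$$F(d_s)-F(d_{s-1})\ge(d_s-d_{s-1})\,G_s\ge\frac{\eta\beta}6\,F(d_s).$$
Since $\mu\le F(d_h)$ and $F\le m$, this happens at most $6(\eta\beta)^{-1}\log(m/\mu)$ times. So we may choose $K$ to exceed $4N$ plus the number of bad indices.

*Step 3: cutting.* Select the first and the last good index of each class, and cut at these indices in increasing order, as follows. At a cut $s$, let $X$ be the span of the coordinates up to $s$ that have not been set aside. The quadratic form is currently
$$\mathcal Q(x)=\|x\|_D^2+R(z'x)^2+(\text{forms on the subspaces set aside}),$$
where $D$ is diagonal on the remaining coordinates and at most $d_s$ on $X$. The subspaces set aside are orthogonal to $z$.

Write the component of $x$ in $X$ as $w+\alpha u$, where $u$ is the normalized projection of $z$ on $X$ and $w\perp u$. Replace $\|w+\alpha u\|_D^2$ by $\|w\|_D^2+d_s\alpha^2$. The square roots of both quantities are within $\sqrt{d_s}\,|\alpha|$ of $\|w\|_D$. Moreover $\sqrt{\mu_s}\,\alpha=z'x-\sum_{i>s}z_ix_i$, so Cauchy–Schwarz and (2.1) give $d_s\alpha^2\le\beta\mathcal Q(x)$. Each cut therefore has error $O(\sqrt\beta)$, and all cuts together have error $O(N\sqrt\beta)=O(\eta)$.

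After the cut, set aside $X\cap z^\perp$. Keep $u$ as a coordinate with diagonal entry $d_s$ and $z$-entry $\sqrt{\mu_s}$. This does not change $\mu_t$ or $G_t$ for $t>s$.

*Step 4: diagonalizing the pieces.* If a cut and its predecessor lie in the same class, then Lemma 2.1 diagonalizes $X\cap z^\perp$ with one rotation per coordinate. Otherwise there is no good index between them (or before the cut, if it is the first), and we use Lemma 2.2(b). In both cases the rotations also produce $u$. After the last cut only $u$ and bad indices remain, and we apply Lemma 2.2(a) to them. Lemma 2.2 is used with $\delta=\eta$, on blocks of total dimension at most $\min\{2k,K\}$. Only the final block meets $z$.

If there was no cut, the final block is $O(\rho)$-regular. Otherwise its smallest diagonal entry $d$ belongs to $u$, whose $z$-entry has square at least $\mu$. Writing $G$ for $z'D^{-1}z$ on this block, we get $G\ge\mu/d$ and $\|D^{-1}z\|^2\le G/d\le G^2/\mu$. So the block is $2\rho\sqrt m$-regular, and Lemma 2.2(a) preserves regularity up to a constant.

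Finally, the entries of $\Lambda$ consist of three sorted lists and at most $K$ further numbers. This gives the operation count. ∎

## 3. Contraction of ORB-trees

Suppose that all edge lengths are positive. Assign the value $0$ to the root, values $y$ to the leaves, and a free variable to every other node. Then $y'S^{-1}y$ is the minimum over the free variables of the energy
$$\sum_e\frac{(\text{difference of the values across }e)^2}{\ell(e)},$$
because this is the energy of a Gaussian vector with independent increments whose marginal on the leaves has covariance $S$. We eliminate the free variables one at a time, keeping the energy in the following form.

**Definition 3.1.** A *star* consists of a set of leaves, a variable $p$ called its port, and a positive definite matrix $M$ indexed by those leaves. It contributes $\|y-p\mathbf 1\|^2_{M^{-1}}$ to the energy, and its *conductance* is $G:=\mathbf 1'M^{-1}\mathbf 1$.

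A *bridge* of resistance $R>0$ joins two stars. At each end it has a vector $r$, which defines the value $p+r'(y-p\mathbf 1)$ and the number $\theta:=1-r'\mathbf 1$. It contributes the squared difference of its two values, divided by $R$.

Initially each internal node is the port of a star made of its leaf children, possibly none. The matrix $M$ is diagonal and holds the lengths of their edges. The other edges are bridges with $r=0$ and $R=\ell(e)$. Stars and bridges form a tree of maximum degree three.

**Definition 3.2.** Let $V,\rho,\omega\ge1$. A star is *$(V,\rho,\omega)$-tame* if:

- (T1) $(M,\mathbf 1)$ is $\rho$-regular;
- (T2) each of its bridges has $\|r\|\le\rho$, $\ \|r\|_M^2\le VR$ and $\|Mr\|\le\omega R$;
- (T3) each of its bridges has $0\le\theta\le1$, and $\sum\theta(1-\theta)/R\le G$, the sum being over its bridges.

The initial stars are $(1,1,1)$-tame, and increasing a resistance preserves tameness. Condition (T2) says that a bridge barely sees eigenvectors whose eigenvalues are far from $R$. Condition (T3) is a maximum principle, which keeps the norms of the bridge vectors from being squared at each contraction.

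### 3.1. Exact contraction

Let $B$ be a star with one or two bridges whose port $b$ is not the root. Let its bridge of least resistance $R$ join it to the star $A$, with vectors $r_A$ and $r_B$. On the union of their leaves, put $D:=M_A\oplus M_B$ and $r:=(r_A,-r_B)$, and let $\zeta$ be the indicator vector of $B$.

Subtracting the port of $A$ from all variables, we may take that port to be $0$. The two stars and the bridge then contribute
$$\|y-b\zeta\|_{D^{-1}}^2+\frac{(b-r'(y-b\zeta))^2}R.\tag{3.1}$$
This is the energy of a Gaussian vector in which $\xi:=y-b\zeta$ and $b-r'\xi$ are independent, with covariances $D$ and $R$. Hence $y$ has covariance $M=M(D,r,\zeta)$, given by
$$\|x\|_M^2=\|x+(\zeta'x)r\|_D^2+R(\zeta'x)^2.\tag{3.2}$$
Define
$$G_B:=\zeta'D^{-1}\zeta,\quad\theta_A:=1-r'(\mathbf 1-\zeta),\quad\theta_B:=1+r'\zeta,$$
$$\Delta:=RG_B+\theta_B^2,\qquad w:=\frac{RD^{-1}\zeta+\theta_Br}\Delta.$$
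Completing the square in $b$ turns (3.1) into $\|y\|_{M^{-1}}^2+(\Delta/R)(b-w'y)^2$, where
$$M^{-1}=D^{-1}+\frac{rr'}R-\frac\Delta Rww'.\tag{3.3}$$
Using only that $\mathbf 1'D^{-1}\zeta=G_B$, we find $w'\mathbf 1=1-\theta_A\theta_B/\Delta$ and
$$M^{-1}\mathbf 1=D^{-1}(\mathbf 1-\zeta)+\frac{\theta_A}\Delta\big(\theta_BD^{-1}\zeta-G_Br\big).\tag{3.4}$$
In particular, $G=G_A+\theta_A^2G_B/\Delta$. Also, Cauchy–Schwarz applied to $1=\theta_B-r'\zeta$ gives
$$1/\Delta\le1+\|r\|_D^2/R.\tag{3.5}$$

Minimizing over $b$ thus merges $A$ and $B$ into a star with matrix $M$ and the port of $A$. The other bridges of $A$ are unchanged. If $B$ has a second bridge, with data $r_2,\theta_2$ and resistance $R_2\ge R$, it becomes a bridge of the merged star with
$$r_*=r_2+\theta_2w,\qquad\theta_*=\frac{\theta_2\theta_A\theta_B}\Delta,\qquad R_*=R_2+\frac{\theta_2^2R}\Delta.\tag{3.6}$$
Its vector at the far end is unchanged.

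**Lemma 3.3.** *If $A$ and $B$ are $(V,\rho,\omega)$-tame, then the merged star satisfies (T3). It also satisfies the first two bounds of (T2), with $4\rho$ and $8V$ in place of $\rho$ and $V$.*

*Proof.* A vector $r_0$ of a bridge of $A$ has $\zeta'r_0=0$, so $\|r_0\|_M=\|r_0\|_D$. Since $G\ge G_A$, there is nothing more to prove unless $B$ has a second bridge.

Condition (T3) for $B$ gives $\Delta\ge\theta_B(1-\theta_B)+\theta_B^2=\theta_B$. Hence $0\le\theta_*\le1$. Together with (T1), it also gives $\|w\|\le\rho+\|r\|\le3\rho$, so $\|r_*\|\le4\rho$.

In the Gaussian model (3.1), $r_*'y$ is the conditional mean of $b+r_2'\xi$ given $y$. Therefore
$$\|r_*\|_M^2\le2(R+\|r\|_D^2)+2\|r_2\|_D^2\le8VR_*.$$

For the sum in (T3), consider the following form in three scalar variables:
$$\frac{\theta_A(1-\theta_A)}Ra^2+G_Bb^2+\frac{(\theta_Aa-\theta_Bb)^2}R+\frac{(\theta_2b-c)^2}{R_2}.$$
Its matrix has nonpositive off-diagonal entries. The row of $a$ has sum $\theta_A(1-\theta_B)/R\ge0$, and the row of $b$ has nonnegative sum by (T3) for $B$. Eliminating $b$ adds a nonnegative multiple of the latter row to the former. So the new row of $a$ has nonnegative sum, which reads
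$$\frac{\theta_*(1-\theta_*)}{R_*}\le\frac{\theta_A(1-\theta_A)}R+\frac{\theta_A^2G_B}\Delta.$$
With (T3) for $A$, this proves (T3) for the merged star. ∎

### 3.2. Compression of the merged star

We store the matrix of each star through an orthonormal eigenbasis. Its vectors are the *modes*, and its eigenvalues, kept sorted, are their *variances*. The vector $\mathbf 1$ and the bridge vectors are stored by their coordinates in this basis.

A mode is *active* if it is not orthogonal to $\mathbf 1$. Some modes will be declared *dead*, and the others are *live*. A dead mode is orthogonal to $\mathbf 1$ and to all the bridge vectors of its star, and it is never rotated again. By (3.6), contraction preserves this orthogonality.

**Proposition 3.4.** *Let $A$ and $B$ be $(V,\rho,\omega)$-tame, with $k\le m$ leaves in total, where $m\ge2$. Put $H:=\log(mV\rho\omega/\eta)$. There are $P=(mV/\eta)^{O(1)}$, $K=(H/\eta)^{O(1)}$ and a matrix $\tilde M$ such that:*

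1. *$\tilde M\preceq M\preceq e^\eta\tilde M$;*
2. *with $\tilde M$ in place of $M$, the merged star is $(8V,P\rho,P\rho\omega)$-tame;*
3. *its modes are obtained from those of $A$ and $B$ by $O(k_1+k_2+H^2\min\{k,K\})$ rotations, where $k_1$ modes die and the number of active modes drops by at least $k_2-2\min\{k,K\}$.*

*The computation takes $O(k+K^{O(1)})$ operations.*

*Proof.* It suffices to achieve an error $O(\eta)$. The letter $P$ denotes quantities bounded by $(mV/\eta)^{O(1)}$, which may change from line to line. They never depend on $\rho$ or $\omega$. Subscripts $i$ refer to coordinates in the current modes.

*Step 1: lowering the conductance of $B$.* If $RG_B\le2m$, put $D_1:=D$ and $k_2:=0$. Otherwise let $J$ be the set of active modes of $B$ with $d_i\le R$, let $k_2:=|J|$, and let $z$ be the projection of $\zeta$ on $J$. The other modes contribute at most $m/R$ to $G_B$. Hence $z'D^{-1}z\ge G_B/2\ge m/R$, and the pair $(D,z)$ restricted to $J$ is $2\rho$-regular.

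Put $\tau:=\eta R/(2m)$ and apply Lemma 2.3 to $D+\tau zz'$ on $J$. Let $D_1$ be $D$ with this block replaced by the result.

To bound the error, let $\bar x:=x+(\zeta'x)r$. Then $\zeta'\bar x=\theta_B\,\zeta'x$, so $z'\bar x=\theta_B\,\zeta'x-(\zeta-z)'\bar x$. By Cauchy–Schwarz and (3.2),
$$\tau(z'\bar x)^2\le\tau\,\frac{1+m}R\,\|x\|_M^2\le\eta\|x\|_M^2.$$
Thus $M(D_1,r,\zeta)\approx_{O(\eta)}M$.

The new variances are $O(R)$. Up to the error $O(\eta)$, the block now contributes $\big((z'D^{-1}z)^{-1}+\tau\big)^{-1}$ to the conductance, and this number lies in $[m/(2R),\,1/\tau]$. We also have $\|D^{-1}(\zeta-z)\|\le\sqrt m/R$ and $|z'r|\le1+\sqrt{2mV}$.

*Step 2: rounding.* Round the variances of all live modes with tolerance $\eta$, obtaining $D_2$. Put $g:=\zeta'D_2^{-1}\zeta$ and $\Gamma:=\mathbf 1'D_2^{-1}\mathbf 1\ge g$. In both cases of Step 1, the preceding bounds and tameness give
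$$g\le P/R,\qquad\|D_2^{-1}\zeta\|\le P\rho g,\qquad\|D_2^{-1}\mathbf 1\|\le P\rho\Gamma,\qquad\|r\|_{D_2}^2\le PR.\tag{3.7}$$
The matrix $D_2$ is block diagonal with respect to $A$ and $B$. On the modes of $A$, and on all modes of variance above a constant times $R$, it is obtained from $D$ by rounding down.

*Step 3: truncation.* Let $P_0$ be a large fixed power of $mV/\eta$. Let $W$ be the set of modes with
$$\frac R{P_0\rho^2}\le d_i\le P_0\omega^2R,$$
and let $\hat r,\hat\zeta$ be the projections of $r,\zeta$ on $W$. Below $W$ we use $\|r\|^2\le2\rho^2$ and $\|D_2^{-1}\zeta\|\le P\rho/R$. Above $W$ we use $\|Dr\|^2\le2\omega^2R^2$ and $\|\zeta\|^2\le m$. This gives
$$\|r-\hat r\|_{D_2}^2\le\frac{4R}{P_0},\qquad\|\zeta-\hat\zeta\|_{D_2^{-1}}^2\le\frac P{P_0R},$$
where this $P$ does not depend on $P_0$.

By (3.2), replacing $r$ with $\hat r$ changes $\|x\|_M$ by at most $|\zeta'x|\,\|r-\hat r\|_{D_2}$. Then replacing $\zeta$ with $\hat\zeta$ changes it by at most $|(\zeta-\hat\zeta)'x|\sqrt{PR}$. As $\hat r$ vanishes outside $W$, the form at that stage dominates $\sum_{i\notin W}d_ix_i^2$. For $P_0$ large, both changes are therefore at most $\eta$ in relative terms, and
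$$M_3:=M(D_2,\hat r,\hat\zeta)\approx_{O(\eta)}M.$$
Equations (3.2), (3.3) and (3.7) also give
$$P^{-1}D_2\preceq M_3\preceq PD_2.\tag{3.8}$$

*Step 4: deflation.* In each group of live modes, deflate $\mathbf 1$, $\zeta$, $r$ and the at most three bridge vectors of the merged star, taking $\mathbf 1$ first. Declare dead the modes so eliminated. This costs $O(k_1)$ rotations and does not increase the number of active modes. It changes neither $D_2$ nor $M_3$ as a matrix.

At most six live modes remain per group, so at most $\min\{k,K\}$ remain in $W$. Outside this block of modes, $M_3$ is diagonal and equal to $D_2$.

*Step 5: the remaining block.* With $\sigma^2:=R+\|\hat r\|_{D_2}^2$ and $h:=\hat\zeta+D_2\hat r/\sigma^2$, the Sherman–Morrison formula gives
$$M_3=\big(D_2^{-1}+\hat r\hat r'/R\big)^{-1}+\sigma^2hh'.$$
Two applications of Lemma 2.2(a) thus diagonalize the block, and we call the result $M_4$. By (3.8), the block has condition number at most $P\rho^2\omega^2$. We take $\delta$ to be $\eta$ divided by this bound, so that the cost is $O(H^2\min\{k,K\})$ rotations.

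On the block, $\|M_4-M_3\|$ is then at most half the least eigenvalue of $M_3$. Hence, for all $v$,
$$\|M_4v\|\le2\|M_3v\|,\qquad\|M_4^{-1}v\|\le2\|M_3^{-1}v\|.\tag{3.9}$$
Let $\tilde M:=e^{-C\eta}M_4$, with $C$ large enough that $\tilde M\preceq M$. This proves claim 1. Step 1 lowers the number of active modes by at least $k_2-\min\{k,K\}$, and Step 5 raises it by at most $\min\{k,K\}$. This proves claim 3. Apart from Lemmas 2.2 and 2.3, we have only merged sorted lists and updated a bounded number of vectors, which gives the operation count.

*Step 6: tameness.* The bridge vectors have not changed, and $\tilde M\preceq M$. So the conclusions of Lemma 3.3 persist. By (3.9), it remains to check (T1) and the last bound in (T2) for $M_3$.

For (T1), apply (3.4) to $(D_2,\hat r,\hat\zeta)$, marking the associated scalars with hats. By (3.5) and (3.7),
$$1/\hat\Delta\le P,\qquad|\hat\theta_B|/\hat\Delta\le\hat\Delta^{-1/2}\le P,\qquad|\hat\theta_A|\le1+\sqrt{PR\Gamma}.$$
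Since $g\le\min\{\Gamma,P/R\}$, we get $|\hat\theta_A|\,g\le P\Gamma$, and therefore
$$\|M_3^{-1}\mathbf 1\|\le P\rho\Gamma+P\rho\,|\hat\theta_A|\,g\le P\rho\Gamma.$$
By (3.8), $\Gamma\le P\,\mathbf 1'M_3^{-1}\mathbf 1$, which proves (T1).

Next let $r_0$ belong to a bridge of $A$ of resistance $R_0$. Then $\hat\zeta'r_0=0$, so $M_3r_0=(I+\hat\zeta\hat r')D_2r_0$. This has norm at most $P\rho\,\omega R_0$.

Finally consider $r_*$. On the modes above $W$, the norm of $M_3r_*$ is at most
$$\|Dr_*\|\le\|Dr_2\|+\frac{R\|\zeta\|+\theta_B\|Dr\|}\Delta\le P\omega R_*.$$
On the complementary invariant subspace, $M_3$ has norm at most $P\omega^2R$ by (3.8). There the squared norm of $M_3r_*$ is at most $P\omega^2R\,\|r_*\|_{M_3}^2\le P\omega^2R_*^2$, by Lemma 3.3. This proves claim 2. ∎

## 4. Diagonalization of Covariance Matrices of ORB-trees

### 4.1. Fast diagonalization algorithm

Let $\ell_{\min}$ be the shortest length of an edge ending in a leaf, so that $S\succeq\ell_{\min}I$. Give each edge of length zero the length $\varepsilon\ell_{\min}/(8n^2)$. This changes $S$ by a factor at most $e^{\varepsilon/4}$.

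**Algorithm 4.1.** Start from the initial stars and bridges, with the coordinate vectors as modes. For $j=0,1,\dots$, while more than one star remains:

1. Among the stars that have at most two bridges and do not contain the root, greedily choose a maximal set whose members are at mutual distance at least three.
2. Contract each chosen star along its bridge of least resistance.
3. Compress each merged star by Proposition 3.4, with $\eta_j:=c\varepsilon/(j+1)^2$ for a small constant $c$.

Return the variances $\Lambda$ of the last star, and the list of all rotations, whose product is $\Psi$.

*Proof of Theorem 1.3.* In a tree of maximum degree three with at least two nodes, at least half the nodes are different from the root and have degree at most two. Each choice excludes at most seven of them. So round $j$ starts with at most $(13/14)^jn$ stars, and there are $O(\log n)$ rounds. The stars merged in round $j$ are disjoint and have at most $m_j:=2^{j+2}$ leaves each.

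*Accuracy.* Contractions are exact, and the compressions of round $j$ affect distinct terms of the energy. The round therefore multiplies the energy by a factor between $1$ and $e^{\eta_j}$. Minimization preserves such inequalities, and $\sum_j\eta_j\le\varepsilon/2$. The final energy is $y'\Psi\Lambda^{-1}\Psi'y$, so $\Psi'S\Psi\approx_\varepsilon\Lambda$.

*Number of rotations.* Put $L_j:=j+\log(2/\varepsilon)$. By Proposition 3.4, the stars in round $j$ are $(8^j,\rho_j,\omega_j)$-tame, where
$$\rho_{j+1}=P_j\rho_j,\qquad\omega_{j+1}=P_j\rho_j\omega_j,\qquad\log P_j=O(L_j).$$
Hence $\log\rho_j=O(L_j^2)$ and $\log\omega_j=O(L_j^3)$. In round $j$ we thus have $H=O(L_j^3)$ and $K\le K_j:=((j+2)/\varepsilon)^{O(1)}$.

Each mode dies at most once, so the terms $k_1$ sum to at most $n$. There are initially $n$ active modes, so the terms $k_2$ sum to at most $n+2\sum\min\{k,K\}$. The number of rotations is therefore of order
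$$n+\sum_{j\ge0}L_j^6\min\big\{n,\ (13/14)^j\,nK_j\big\}.$$
For a large constant $C_1$, the rounds with $j\le C_1\log(2/\varepsilon)$ contribute $O(n\log^7(2/\varepsilon))$, and all later rounds together contribute $O(n)$.

*Number of operations.* Round $j$ takes $O(n+(13/14)^jnK_j^{O(1)})$ operations. These sum to $O(n\log n+n\varepsilon^{-C})$.

*Supports.* By (3.2), (3.3), (3.5) and (3.6), round $j$ decreases the least variance by a factor at most $2^{O(j+1)}$. It increases the largest of all variances and resistances by at most such a factor. The variances in round $j$ therefore span a ratio at most $\kappa\,2^{O((j+1)^2)}$.

After Step 4 of its compression, a star thus has $O((\log\kappa+(j+1)^2)/\eta_j)$ live modes. Only live modes are rotated, and each is supported on its star. A given leaf takes part in at most one contraction per round. Summing over the $O(\log n)$ rounds proves the third claim. ∎

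### 4.2. Lower bound for maximally imbalanced ORB-trees

Consider the strictly ultrametric matrix
$$S_n(i,j):=\min\{i,j\}+[\![i=j]\!],\qquad1\le i,j\le n,$$
whose ORB-tree is a caterpillar. With $\alpha_k:=(2k-1)\pi/(2n+1)$, its eigenvalues and eigenvectors are
$$\lambda_k=1+\frac1{4\sin^2(\alpha_k/2)},\qquad u_k(i)=\frac{2\sin(i\alpha_k)}{\sqrt{2n+1}}.$$

A Haar-like wavelet $\varphi$ of zero sum supported on $m$ leaves of this tree has $\varphi'S_n\varphi=1+(2m-1)/6$. So all diagonal entries of $\Phi'S_n\Phi$ but one are at most $1+n/3$, whereas $\lambda_2\ge(2n+1)^2/(9\pi^2)$. The Haar-like diagonal thus misses the second eigenvalue by a factor of order $n$.

The same matrix limits every other basis. The proof uses Ailon's entropy method [1].

**Theorem 4.2.** *Let $n^{-2}\le\varepsilon\le1/2$. If a product $\Psi$ of $N$ rotations $\varepsilon$-diagonalizes $S_n$, then $N\ge\frac n4\log_2(1/\varepsilon)-O(n)$. Moreover, every row of $\Psi$ has $\Omega(\varepsilon^{-1/2})$ nonzero entries.*

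*Proof.* Since $\|S_n^{-1}\|\le1$, we have $\|S_n^{-1}-\Psi\Lambda^{-1}\Psi'\|\le2\varepsilon$. So each column $\psi$ satisfies $\|(S_n^{-1}-\nu)\psi\|\le2\varepsilon$ for some $\nu$. With $t_k:=1+(\lambda_k^{-1}-\nu)^2/\varepsilon^2$, this gives $\sum_kt_k(u_k'\psi)^2\le5$.

An interval of length $\varepsilon$ contains $O(1+n\sqrt\varepsilon)$ of the numbers $\lambda_k^{-1}$. Hence $\sum_k1/t_k=O(n\sqrt\varepsilon)$. By Cauchy–Schwarz,
$$\psi(i)^2\le\frac{20}{2n+1}\sum_k\frac1{t_k}=O(\sqrt\varepsilon),$$
which proves the second claim.

It also shows that $-\sum_{i,k}\Psi(i,k)^2\log_2\Psi(i,k)^2\ge\frac n2\log_2(1/\varepsilon)-O(n)$. This entropy vanishes at the identity. Rotating two columns changes the contribution of each row by at most the sum of the squares of its two affected entries, and so changes the total by at most $2$. ∎

## 5. Consequences for Phylogenetic Covariance Models

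Microbial environments are represented by probability vectors $a,b$ on the leaves, and their DPCoA distance is $d(a,b)=\|a-b\|_S$ [19, 11]. Let $\psi_1,\dots,\psi_n$ be the columns of $\Psi$ in Theorem 1.3, ordered so that the entries of $\Lambda$ satisfy $d_1\ge\dots\ge d_n$. In analogy with the Haar-like distance of [11], define
$$d_\Psi(a,b):=\Big\{\sum_kd_k\,\big(\psi_k'(a-b)\big)^2\Big\}^{1/2}.$$

**Corollary 5.1.** *Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $S$, with orthonormal eigenvectors $u_l$. Then:*

1. *$e^{-\varepsilon}\le d_k/\lambda_k\le e^\varepsilon$ for every $k$;*
2. *$e^{-\varepsilon/2}d(a,b)\le d_\Psi(a,b)\le e^{\varepsilon/2}d(a,b)$ for all $a,b$;*
3. *$(S+\sigma^2I)^t\approx_\varepsilon\Psi(\Lambda+\sigma^2I)^t\Psi'$ for all $\sigma^2\ge0$ and $|t|\le1$;*
4. *$\sum_{i>k}\psi_i'S\psi_i\le e^{2\varepsilon}\sum_{i>k}\lambda_i$ for every $k$;*
5. *$\sum_l(u_l'\psi_k)^2\,(\lambda_l-d_k)^2/(\lambda_ld_k)\le4\sinh^2(\varepsilon/2)$ for every $k$.*

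*Proof.* Put $\tilde S:=\Psi\Lambda\Psi'$, so that $S\approx_\varepsilon\tilde S$. The first claim follows from the minimax principle, and the second is immediate. The third holds because inversion reverses the Loewner order and $x\mapsto x^t$ preserves it for $0\le t\le1$ [3]. The fourth follows from the first and $\psi_i'S\psi_i\le e^\varepsilon d_i$.

For the last, $X:=S^{1/2}\tilde S^{-1/2}$ has singular values in $[e^{-\varepsilon/2},e^{\varepsilon/2}]$. Hence $\|X-(X^{-1})'\|\le2\sinh(\varepsilon/2)$, and we apply this matrix to $\psi_k$. ∎

The first two claims are the observations of [11], now valid in the new basis for every tree, every eigenvalue and every pair of environments. The fourth says that the leading $k$ wavelets reconstruct a trait with covariance $S$ with nearly the mean squared error of exact PCA, for all $k$ at once.

Because the number of rotations is bounded independently of the lengths, we may also pass to limits. This gives an approximate graph Fourier transform, of the kind sought in [14], with a guarantee on every tree.

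**Corollary 5.2.** *Let $\mathcal L$ be the Laplacian of a tree with $n$ vertices and arbitrary positive edge weights, and let $0<\varepsilon\le1/2$. Some product of $O(n\log^7(2/\varepsilon))$ rotations $\varepsilon$-diagonalizes $\mathcal L$.*

*Proof.* Give each edge the reciprocal of its weight as length. Attach a root to vertex $1$ by an edge of length $1/\tau$, and hang a leaf from every vertex by an edge of length $\tau$. Suppress nodes of degree two, and split nodes of high degree by edges of length zero. The result is an ORB-tree with covariance matrix $S_\tau=(\mathcal L+\tau e_1e_1')^{-1}+\tau I$.

Theorem 1.3 provides a matrix that $\varepsilon$-diagonalizes $S_\tau^{-1}$, and $S_\tau^{-1}\to\mathcal L$ as $\tau\to0$. Products of a bounded number of rotations form a compact set, and the associated diagonal matrices stay bounded. A convergent subsequence gives the claim. ∎

We have not optimized the constants, analyzed floating-point errors, or tested the algorithm on data. Our wavelets depend on the branch lengths and are not indexed by single splits, and the results do not explain why the original Haar-like basis performs well on Greengenes. The optimal power of $\log(1/\varepsilon)$ lies between $1$ and $7$ and remains open.

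## Appendix. Exponential sums and secular roots

We supply the two facts used in Lemma 2.2.

*Exponential sums.* Write $1/(1-e^{-x})=\sum_{s\ge0}e^{-sx}$. Let $2^B$ be the least power of two above $(4/\delta)\log(1/\gamma)$. For $x\ge\delta/4$, dropping the terms with $s\ge2^B$ causes a relative error at most $\gamma$.

For each $0\le b<B$, replace $s\mapsto e^{-sx}$ on $[2^b,2^{b+1})$ by its polynomial interpolant at $q$ Chebyshev nodes. The error in each term is at most
$$2\Big(\frac{2^b}4\Big)^q\,\frac{x^qe^{-2^bx}}{q!}\le2\cdot4^{-q}.$$
Since $1/(1-e^{-x})\ge1$, a choice $q=O(\log(2^B/\gamma))$ gives total relative error $O(\gamma)$.

The result is a combination of $1+Bq=O(\log^2(k/\delta))$ exponentials $e^{-\alpha x}$. Its coefficients are sums of polynomials over intervals of integers, and the power-sum formulas compute them in $(Bq)^{O(1)}$ operations.

*Secular roots.* It suffices to know $\lambda_j-d_j$ and $d_{j+1}-\lambda_j$ to relative error $O(\gamma\delta)$. These determine $\lambda_j$ and all the differences $\lambda_j-d_i$ to that accuracy.

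Each of the two numbers is a positive root $x$ of an explicit polynomial $\sum_ic_ix^i$ of degree at most $k$. At a root, the two largest terms have moduli within a factor $k$ of each other. Hence $x$ is within a factor $k$ of one of the $O(k^2)$ numbers $|c_i/c_l|^{1/(l-i)}$.

The function $\sum_iz_i^2/(\lambda-d_i)$ is decreasing on $(d_j,d_{j+1})$, so one evaluation decides on which side of $\lambda_j$ a point lies. Testing the candidates multiplied by $k$ and by $1/k$ brackets $x$ within a factor $k^2$. Then $O(\log(k/\delta))$ bisection steps give the required accuracy, whatever the sizes of the $d_i$ and $z_i$.
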